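\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\W}{\mathcal W_1}
\newcommand{\M}{\mathcal M}
\newcommand{\EE}{\mathbb E}
\newcommand{\hn}{\widehat\nu}
\newcommand{\hb}{\widehat\beta}

\title{Pooling the Rungs: Minimax Rates for Source Reweighting\\ in Domain Generalization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Source reweighting predicts in an unseen domain by combining the classifiers of sources with similar style distributions. Suppose that style has dimension $s\ge3$, that the style distributions form an unknown $d$-dimensional family, and that we have $n$ observations from each of $E$ sources and $n_0$ unlabeled target observations. The LADDER bound of Jiang et al.\ on the target parameter error has order $n_0^{-1/s}+(\log E/n)^{1/s}+E^{-1/d}$. Under the same assumptions, we give a reweighting rule with error
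\[
O\bigl(n_0^{-1/2}+n^{-1/2}+E^{-1/d}+(nE)^{-1/(s+d)}\bigr),
\]
so the style dimension acts only through the total number of source observations. For a worst-case target, $d\ge2$ and $n_0\le n$, we prove that this rate is minimax up to a logarithmic factor in the last term. For a target drawn at random like the sources, a second rule can beat this minimax rate by a polynomial factor.
\end{abstract}

\section{Introduction}

A classifier trained on data from several hospitals, cameras or years is often deployed somewhere new. Domain generalization (DG) asks what can be guaranteed there without new labels. In the formulation of \citet{blanchard}, the domains are themselves random draws, and the learner may inspect an unlabeled target sample before predicting.

Much of the literature seeks one rule that is valid in all domains \citep{peters,arjovsky}. \citet{jiang} let the rule vary instead. In their model it is a Wasserstein-Lipschitz function of the domain's distribution of style features. Their method, LADDER, compares the empirical style distribution of the target with that of each source and averages the classifiers of the $K$ nearest sources. For style dimension $s\ge3$ and a $d$-dimensional family of domains, their main bound (Theorem~2 there) on the target parameter error has order
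\begin{equation}\label{eq:old}
n_0^{-1/s}+\Bigl(\frac{1+\log E}{n}\Bigr)^{1/s}+(K/E)^{1/d},
\qquad n\gtrsim1+\log E .
\end{equation}

To certify error $\epsilon$, this bound needs $\epsilon^{-s}$ observations from the target and as many from every source, however many sources there are. That is the cost of estimating each style distribution separately. We ask how much of it is needed for prediction.

The question belongs to distribution regression. \citet{poczos} analyze a kernel smoother over a doubling family of densities. Their bound also contains the error of estimating one input distribution, and they leave lower bounds open. \citet{szabo} and \citet{bachoc} obtain rates under Hilbert-space regularity conditions that a Wasserstein-Lipschitz map need not satisfy. \citet{dwork} study the sample complexity of DG in a different model, with adversarial domains. In likelihood-free testing, a sample can be attributed to one of two distributions before either can be estimated \citep{gp,ghp}. There the data come already grouped by distribution, whereas here the groups must be found. We know of no published improvement of \eqref{eq:old} and of no minimax lower bound for this model.

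We make three contributions. First, we replace the target term in \eqref{eq:old} by $n_0^{-1/2}$ and the source term by $n^{-1/2}+(nE)^{-1/(s+d)}$, by pooling sources into groups (Theorem~\ref{thm:upper}). Second, we prove a lower bound that matches this rate up to logarithms for worst-case targets when $d\ge2$ and $n_0\le n$ (Theorem~\ref{thm:lower}). Third, we show that random targets, which receive the same bound in \citet{jiang}, can be polynomially easier (Theorem~\ref{thm:random}).

\section{Methodology}\label{sec:method}

Both of our procedures follow the protocol of LADDER. Classifiers are fitted on source data, and the target sample determines only their weights.

\subsection{Problem Set-up}

We work in the oracle-representation model of \citet{jiang}, writing $s$ for their $d_s$, $d$ for $d_{\M}$ and $n\ge3$ for $n_{\min}$. An observation from domain $e$ consists of a causal feature $Z_c$, a style feature $Z_s$ with law $\nu_e$, and a label $Y$ whose law given $Z_c$ is $\mathrm{Softmax}(\beta_*^{(e)}Z_c)$. After rescaling, $Z_s\in[0,1]^s$. Each source $e=1,\dots,E$ provides at least $n$ labeled observations, and the target $e=0$ provides $n_0\ge1$ unlabeled ones. Given the domain distributions, all observations are independent. The goal is to estimate $\beta_*^{(0)}$.

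For a signed measure $\xi$ of total mass zero, let $\|\xi\|=\sup\int f\,d\xi$, the supremum being over $1$-Lipschitz $f$. Thus $\W(\nu,\nu')=\|\nu-\nu'\|$. A set as a subscript denotes an average, as in $\nu_G=|G|^{-1}\sum_{e\in G}\nu_e$.

\subsection{Model Training: Classifiers and Coherent Groups}

Take three disjoint batches of size $n'=\lfloor n/3\rfloor$ from each source. Let $\hb^{(e)}$ minimize the empirical cross-entropy of the first batch over the parameter set $\mathcal B$. Let $\hn_e$ be the empirical style distribution of the second batch. The third batch is used only in Section~\ref{sec:matching}.

A \emph{group} is a set $G$ of $K$ sources. Its \emph{fingerprint} is $\hn_G$, and its \emph{spread} is
\[
\sigma(G)=\max_{T\subset G}\frac1K\Bigl\|\sum_{e\in T}(\hn_e-\hn_G)\Bigr\|.
\]
Small spread is a form of the resilience condition of \citet{steinhardt}. The sum is taken before the norm, so the sampling noise of individual sources averages out.

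Put $r_j=2^{-j}\sqrt s$. For $1\le j\le\lceil\log_2n\rceil$, store a maximal family $\mathcal N_j$ of groups that have spread at most $r_j$ and whose fingerprints are pairwise more than $4r_j$ apart. For groups $H,H'$, fix a $1$-Lipschitz function $f_{H,H'}$ attaining $\|\hn_H-\hn_{H'}\|$.

\subsection{Model Inference: Coarse-to-Fine Reweighting}

Let $\hn_0$ be the empirical style distribution of the target. Algorithm~\ref{alg} never computes a Wasserstein distance to $\hn_0$. It only averages stored functions over the target sample.

\begin{algorithm}[ht]
\caption{Pooled reweighting}\label{alg}
\begin{algorithmic}[1]
\STATE Set $G_0=\{1,\dots,K\}$.
\FOR{$j=1,\dots,\lceil\log_2n\rceil$}
\STATE Let $\mathcal L_j=\{G\in\mathcal N_j:\|\hn_G-\hn_{G_{j-1}}\|\le37r_j\}$. If it is empty, leave the loop.
\STATE Let $G_j$ minimize $\max_{H,H'\in\mathcal L_j}\bigl|\int f_{H,H'}\,d(\hn_G-\hn_0)\bigr|$ over $G\in\mathcal L_j$.
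\ENDFOR
\STATE With $\widehat G$ the last group selected, return a minimizer $\hb^{(0)}$ of $\beta\mapsto\sum_{e\in\widehat G}\|\beta-\hb^{(e)}\|_F$.
\end{algorithmic}
\end{algorithm}

Line~4 is the minimum-distance rule of \citet{yatracos}. Applying it to local nets follows \citet{lecam} and \citet{birge}, in an iterative form similar to that of \citet{neykov}. The output is a geometric median \citep{minsker}, and hence a convex combination of the source classifiers.

\subsection{Model Inference: Matching for Random Targets}\label{sec:matching}

A random target is exchangeable with the sources, so we can match it to a source jointly with many other domains. Let $q=\lceil E/8\rceil$. Call $\mathcal Q=\{0,\dots,q-1\}$ the \emph{queries} and $\mathcal P=\{q,\dots,E\}$ the \emph{references}. Put
\[
m=n_0\wedge n',\qquad \ell=\log(nE),\qquad \tau=6\sqrt{\ell/m}.
\]
For $0\le e\le E$, let $\check\nu_e$ be the empirical distribution of $m$ style observations, taken from the second batch if $e\ge1$.

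For dyadic $h\le1$, let $\varphi_{h,x}$ be the multilinear hat function at the point $x$ of the grid $h\mathbb Z^s\cap[0,1]^s$. These functions form a partition of unity. Write $\xi^h(x)=\int\varphi_{h,x}\,d\xi$.

From the third batch of each reference, keep a $\mathrm{Poisson}(n'/2)$ number of style observations, truncated at $n'$. For each $h$, independently round each kept observation $z$ to the grid, choosing $x$ with probability $\varphi_{h,x}(z)$. Let $X_G^h(x)$ be the total count at $x$ over $G\subset\mathcal P$. Following \citet{ghp}, define the classifier $\phi^h_{G,G'}=\operatorname{sign}(X^h_G-X^h_{G'})$, with $\operatorname{sign}0=0$. The score of an injection $\pi:\mathcal Q\to\mathcal P$ is
\[
V(\pi)=\max_{h,T,G,G'}\;h\Bigl(\bigl|\langle\phi^h_{G,G'},\check\nu_T^h-\check\nu_{\pi(T)}^h\rangle\bigr|-\tau\Bigr)_+ .
\]
The maximum is over dyadic $h\in[1/(2n),1]$, nonempty $T\subset\mathcal Q$, and disjoint $G,G'\subset\mathcal P$ with $|G|=|G'|=|T|$. An empty maximum is zero. Draw $\widehat\pi$ uniformly from the minimizers of $V$ and return $\widetilde\beta^{(0)}=\hb^{(\widehat\pi(0))}$.

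\section{Theoretical Guarantees}

The following conditions are implied by those of Theorem~2 of \citet{jiang}.

\begin{assumption}[Domain geometry]\label{as:geo}
The laws $\nu_1,\dots,\nu_E$ are independent draws from a distribution $\Pi$ with support $\M$. For an integer $d\ge1$ and a constant $A\ge1$, closed $\W$-balls satisfy
\[
A^{-1}r^d\le\Pi(B(\nu,r))\le Ar^d\qquad(\nu\in\M,\ 0<r\le1).
\]
There is an $L_\beta$-Lipschitz map $\Psi^*$ with $\beta_*^{(e)}=\Psi^*(\nu_e)$. The target is either \emph{fixed}, meaning an arbitrary point $\nu_0\in\M$, or \emph{random}, meaning an independent draw from $\Pi$.
\end{assumption}

\begin{assumption}[Label model]\label{as:glm}
We have $\|Z_c\|_2\le R_c$. Each $\beta_*^{(e)}$ lies in the relative interior of a compact convex set $\mathcal B\subset\{\beta:\mathbf 1^\top\beta=0\}$. The population cross-entropy risks $\mathcal R_e$ are $\mu$-strongly convex on $\mathcal B$.
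\end{assumption}

Neither $\Pi$ nor $\Psi^*$ is known. Positive constants $C,c$ may change from line to line and depend only on $s,d,A,L_\beta,R_c,\mu$ and $\mathcal B$. Let $\gamma(N)=N^{-1/(s\vee2)}$ for $s\ne2$, and $\gamma(N)=N^{-1/2}\log(1+N)$ for $s=2$.

\subsection{Fixed Target Theory}

\begin{theorem}[Target parameter error]\label{thm:upper}
Let Assumptions~\ref{as:geo} and~\ref{as:glm} hold, and let $En^{-d/2}\le K\le E$. For every fixed target, and hence also for a random target, Algorithm~\ref{alg} satisfies
\[
\bigl(\EE\|\hb^{(0)}-\beta_*^{(0)}\|_F^2\bigr)^{1/2}\le C\bigl\{n_0^{-1/2}+\gamma(Kn)+(K/E)^{1/d}\bigr\}.
\]
For $s\ge3$ and $K=\lceil E\,(n^{-1/2}\vee(nE)^{-1/(s+d)})^d\rceil$, the right side is at most
\begin{equation}\label{eq:new}
C\bigl\{n_0^{-1/2}+n^{-1/2}+E^{-1/d}+(nE)^{-1/(s+d)}\bigr\}.
\end{equation}
For $s\le2$ and $K=\lceil En^{-d/2}\rceil$, it is at most $C\{n_0^{-1/2}+\gamma(n)+E^{-1/d}\}$.
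\end{theorem}

\begin{remark}[Comparison with LADDER]
The last term of \eqref{eq:new} is a weighted geometric mean of $n^{-1/s}$ and $E^{-1/d}$, so \eqref{eq:new} never has larger order than \eqref{eq:old}. Error $\epsilon$ is now guaranteed once
\[
n_0\wedge n\gtrsim\epsilon^{-2},\qquad E\gtrsim\epsilon^{-d},\qquad nE\gtrsim\epsilon^{-(s+d)}.
\]
The error vanishes whenever $n_0,n,E\to\infty$, with no condition relating $n$ to $\log E$.
\end{remark}

\begin{theorem}[Minimax lower bound]\label{thm:lower}
Suppose that each source has exactly $n$ observations, $L_\beta>0$, $\mathcal B$ is not a single point, and some law of $Z_c$ satisfies Assumption~\ref{as:glm}. Let $A\ge A_0(s,d)$, a sufficiently large constant. For both fixed and random targets,
\[
\inf_{\hb}\sup\EE\|\hb-\beta_*^{(0)}\|_F\ge c\bigl\{n_0^{-1/2}+E^{-1/d}\bigr\}.
\]
The infimum is over all estimators. The supremum is over all models satisfying Assumptions~\ref{as:geo} and~\ref{as:glm}, and also over $\nu_0\in\M$ in the fixed case. If $s\ge3$, $d\ge2$ and $n_0\le n$, then for fixed targets
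\[
\inf_{\hb}\sup\EE\|\hb-\beta_*^{(0)}\|_F\ge c\Bigl\{n_0^{-1/2}+E^{-1/d}+\frac{(nE)^{-1/(s+d)}}{\log^{18}(nE)}\Bigr\}.
\]
\end{theorem}

Thus, for $n_0\le n$, Theorem~\ref{thm:upper} is optimal for fixed targets up to a constant when $s=1$, and up to logarithms when $s=2$ or $d\ge2$. The hard models also satisfy the additional condition of \citet{jiang} that distances to the target have a continuous distribution. We have not optimized the power of the logarithm.

The proof uses moment matching \citep{lns,wuyang}, which also underlies lower bounds for Wasserstein distance estimation and tolerant testing \citep{nwr,cjkl}. The new difficulty is that regularity of $\Pi$ places sources at every distance from the target, down to $E^{-1/d}$. Information from all these distances must cancel jointly, and the mass that cancels it must travel less as the sources get closer. We arrange this with a Markov chain over scales.

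\subsection{Random Target Theory}

\begin{theorem}[Faster rate for random targets]\label{thm:random}
Let Assumptions~\ref{as:geo} and~\ref{as:glm} hold with $s\ge3$ and a random target. The matching estimator, which does not use $d$, satisfies
\[
\bigl(\EE\|\widetilde\beta^{(0)}-\beta_*^{(0)}\|_F^2\bigr)^{1/2}
\le C\ell^2\Bigl\{m^{-1/2}+E^{-1/d}+(nE^{1+1/d})^{-\frac1{s+d+1}}+(nE\sqrt m)^{-\frac1{s+d}}\Bigr\},
\]
where $\ell=\log(nE)$ and $m\asymp n_0\wedge n$.
\end{theorem}

\begin{remark}[Separation of the two target models]
Take $s=10$, $d=2$ and $n_0=n=E=N$, and ignore logarithms. The bound \eqref{eq:old} is $N^{-1/10}$. The minimax rate for fixed targets is $N^{-1/6}$. For random targets, Theorem~\ref{thm:random} gives the strictly faster rate $N^{-5/26}$.
\end{remark}

\begin{corollary}[Target excess risk]\label{cor}
The squares of the bounds in Theorems~\ref{thm:upper} and~\ref{thm:random} bound the expected target excess risks of the two estimators from above, up to constants. The squares of the bounds in Theorem~\ref{thm:lower} bound the minimax excess risk of $\mathcal B$-valued estimators from below, up to constants.
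\end{corollary}

This improves Theorem~3 of \citet{jiang} in the same way.

\section{Discussion}

In this model the style dimension is a cost for the source collection as a whole. A target sample of size $\epsilon^{-2}$ suffices, and many small sources can replace a few large ones.

These are statistical results for oracle representations. Both procedures search over subsets of sources, and we claim neither polynomial running time nor a better bound for the nearest-neighbor weights of LADDER itself. For $s\ge3$, the exact exponent remains open for random targets, for $d=1$, and for target samples much larger than the source samples.

\appendix
\section{Auxiliary Statements}

Comparing $\Pi$-masses of balls gives a packing bound that we use repeatedly: for $0<\alpha\le1$, an $\alpha R$-separated subset of a ball of radius $R$ in $\M$ has at most $C\alpha^{-d}$ points.

\subsection{Lemmas for the Upper Bounds}

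\begin{lemma}[Source estimation]\label{lem:glm}
Given the domain distributions, $\EE\|\hb^{(e)}-\beta_*^{(e)}\|_F^2\le C/n$ for every source.
\end{lemma}

The next lemma is a version of the classical multiscale bound \citep{dudley,fournier}.

\begin{lemma}[Multiscale comparison]\label{lem:multi}
Let $\xi$ be a difference of probability measures on $[0,1]^s$. For dyadic $h,h_0\le1$,
\[
h\|\xi^h\|_1\le C\|\xi\|,\qquad
\|\xi\|\le Ch_0+C\sum_{\text{dyadic }h\in[h_0,1]}h\|\xi^h\|_1 .
\]
The empirical measure $\hn$ of $N$ independent points, whose laws may differ, satisfies $\EE\|\hn-\EE\hn\|\le C\gamma(N)$.
\end{lemma}

In the next two lemmas, fix $\nu_0\in\M$, take $K$ as in Theorem~\ref{thm:upper}, and put
\[
D_e=\W(\nu_e,\nu_0),\qquad \epsilon=n_0^{-1/2}+\gamma(Kn)+(K/E)^{1/d}.
\]
Note that $\epsilon\ge n^{-1/2}\vee E^{-1/d}$.

\begin{lemma}[Noise in all subsets]\label{lem:noise}
For $\eta\in(0,1)$ there are $C_\eta,c_\eta>0$ such that, for $r\ge C_\eta\epsilon$, with probability at least $1-\exp(-c_\eta nr^2)$,
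\begin{equation}\label{eq:noise}
\Bigl\|\sum_{e\in T}(\hn_e-\nu_e)\Bigr\|\le\eta\Bigl(Kr+\sum_{e\in T}D_e\Bigr)
\quad\text{for all sets $T$ of at most $K$ sources.}
\end{equation}
\end{lemma}

\begin{lemma}[Coherent groups]\label{lem:group}
There are constants $\Lambda,N_*\ge1$, depending only on $A,s,d$, such that \eqref{eq:noise} with $\eta=1/(4+4\Lambda)$ has the following consequences for groups with $\sigma(G)\le r$ and $\|\hn_G-\nu_0\|\le69r$.
\begin{enumerate}
\item[(a)] At least $3K/4$ members of such a group have $D_e\le\Lambda r$.
\item[(b)] A family of such groups with fingerprints pairwise more than $4r$ apart has at most $N_*$ members.
\end{enumerate}
\end{lemma}

\begin{lemma}[Weak separation]\label{lem:weak}
Let $p,p'$ be probability vectors on $S$ points, and let $\delta=\|p-p'\|_1$. Let $X(x),X'(x)$ be independent Poisson variables with means $Np(x),Np'(x)$. For $t>0$, with probability at least $1-e^{-t}$,
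\[
\langle\operatorname{sign}(X-X'),p-p'\rangle\ge c\min\{\delta,N\delta^3/S\}-C\sqrt{t/N}.
\]
\end{lemma}

\subsection{Lemmas for the Lower Bound}

Let $\Theta$ consist of the vectors $\theta\in\mathbb R^{2d}$ whose coordinates have the form $\frac14+\sum_{i\ge1}b_i4^{-i}$, with digits $b_i\in\{0,1\}$. Give $\Theta$ the law under which all digits are independent and fair. Put $\Delta(\theta,\theta')=4^{-i}$, where $i$ is the number of initial digit positions at which all coordinates agree. This ultrametric is comparable to $\|\theta-\theta'\|_1$, and a ball of radius $4^{-i}$ has probability $4^{-id}$.

Fix congruent cubes $U_0,\dots,U_{2d}\subset[0,1]^s$ whose mutual distances exceed their diameter. Let $x_i,x_i'$ be opposite corners of $U_i$. For a probability measure $\lambda$ on $U_0$, define
\[
\nu(\theta,\lambda)=\frac1{4d}\sum_{i=1}^{2d}\bigl\{\theta_i\delta_{x_i}+(1-\theta_i)\delta_{x_i'}\bigr\}+\frac\lambda2 .
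\]

\begin{lemma}[Two-sheet models]\label{lem:sheets}
Let $\lambda_\theta^\omega$, for $\theta\in\Theta$ and $\omega\in\{+,-\}$, be probability measures on $U_0$ taking finitely many values. Suppose that $\W(\lambda^\omega_\theta,\lambda^\omega_{\theta'})\le C_1\Delta(\theta,\theta')$ with $C_1=C_1(s,d)$. Let $\Pi$ be the law of $\nu(\theta,\lambda_\theta^\omega)$, where the sheet $\omega$ is an independent fair sign. Let $\psi:\M\to\mathbb R$ have supremum norm and Lipschitz constant at most $C$.

Under the hypotheses of Theorem~\ref{thm:lower}, Assumptions~\ref{as:geo} and~\ref{as:glm} then hold for a model with $\Psi^*=\beta_\circ+c\psi v$, where $\beta_\circ$ and the unit matrix direction $v$ are fixed. In this model $Z_c$ has a fixed law, and $(Z_c,Y)$ is independent of $Z_s$ within each domain. The distance from a draw of $\Pi$ to any given point of $\M$ has no atoms.
\end{lemma}

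For the last lemma, fix an integer $k\ge1$, masses $M_0=1$ and $M_j\ge8k^2M_{j-1}$, and distinct points $a,b,o_0,o_1,\dots$. Put $\chi_j=\sum_{i\le j}M_i\delta_{o_i}$, whose total mass is $\overline M_j\le2M_j$. Let $\mathcal K_j$ be the simplex of signed measures $z$ on $\{a,b,o_0,\dots,o_j\}$ with total mass zero and $z+\chi_j\ge0$. Write $z^+=z$, and let $z^-$ be $z$ with the masses at $a$ and $b$ exchanged. Define
\[
z(M_i)=M_i(\delta_a-\delta_{o_i}),\qquad z(-M_i)=M_i(\delta_b-\delta_{o_i}).
\]
We write $\partial_zg$ for the derivative of $g$ in direction $z$.

\begin{lemma}[Cancellation by rare jumps]\label{lem:cancel}
Let $j\ge1$, $u\in\{\pm M_0,\dots,\pm M_{j-1}\}$ and $\kappa=4k^2|u|/M_j$.
\begin{enumerate}
\item[(a)] There is a random pair $(\zeta,u')$ that is set to $(z(u),u)$ with probability $1-\kappa^2$ and otherwise \emph{jumps} to a point of $\mathcal K_j\times\{\pm M_j\}$, such that
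\[
\EE[u'g(\zeta)]=u\,g(0)
\]
for every polynomial $g$ of degree at most $k$ on $\mathcal K_j$.
\item[(b)] There is a random $\zeta$ that is set to $z(u)$ with probability $1-\kappa^2$ and otherwise jumps to a point of $\mathcal K_j$, such that for all these polynomials
\[
\EE[g(\zeta^+)-g(\zeta^-)]=u\,\partial_{\delta_a-\delta_b}g(0).
\]
\end{enumerate}
\end{lemma}

\section{Proofs of Theoretical Statements}

\subsection{Proof of Lemma~\ref{lem:glm}}

Drop the index $e$, and let $\widehat{\mathcal R}$ be the empirical risk. We have $\nabla\mathcal R(\beta_*)=0$ and $\langle\nabla\widehat{\mathcal R}(\hb),\hb-\beta_*\rangle\le0$. Strong convexity therefore gives
\[
\mu\|\hb-\beta_*\|_F^2\le\langle\nabla\mathcal R(\hb)-\nabla\widehat{\mathcal R}(\hb),\hb-\beta_*\rangle .
\]
Hence $\mu\|\hb-\beta_*\|_F\le\sup_{\mathcal B}\|\nabla\mathcal R-\nabla\widehat{\mathcal R}\|_F$. Each entry of the single-observation gradient is uniformly bounded and uniformly Lipschitz in $\beta$. It thus ranges over a class with covering numbers polynomial in the inverse radius, in supremum norm. For a bounded class with finite uniform entropy integral, the supremum of the centered empirical mean has second moment at most $C/n'$ \citep[Theorem~2.14.1]{vdvw}. \qed

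\subsection{Proof of Lemma~\ref{lem:multi}}

For any choice of signs, $h\sum_x\pm\varphi_{h,x}$ is $2\sqrt s$-Lipschitz. This gives the first inequality.

For the second, let $f$ be $1$-Lipschitz with $f(0)=0$, and put $I_hf=\sum_xf(x)\varphi_{h,x}$. Then $\|f-I_hf\|_\infty\le\sqrt s\,h$, and $I_1f$ has coefficients at most $\sqrt s$ in absolute value. The function $I_{2h}f$ is multilinear on every cell of the $h$-grid. So $I_hf-I_{2h}f$ is a combination of the $\varphi_{h,x}$ with coefficients at most $2\sqrt s\,h$ in absolute value. Telescope from $1$ to $h_0$ and integrate against $\xi$.

Finally, $\operatorname{Var}\hn^h(x)\le\EE\hn^h(x)/N$, and the grid has at most $(2/h)^s$ points. By Cauchy--Schwarz, $\EE\|(\hn-\EE\hn)^h\|_1\le C(Nh^s)^{-1/2}$. Apply the second inequality with $h_0\asymp N^{-1/(s\vee2)}$. \qed

\subsection{Proof of Lemma~\ref{lem:noise}}

Condition on the domains and fix $T$. By Lemma~\ref{lem:multi} and monotonicity of $N\gamma(N)$, the left side of \eqref{eq:noise} has mean at most $CK\gamma(Kn)\le\eta Kr/2$. It depends on at most $Kn'$ observations, and each can change it by at most $\sqrt s/n'$.

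Put $a=\eta^2n'r/s$. By the bounded differences inequality, \eqref{eq:noise} fails for $T$ with probability at most
\[
\exp\Bigl\{-\frac{2n'\eta^2}{sK}\Bigl(\frac{Kr}2+\sum_{e\in T}D_e\Bigr)^2\Bigr\}
\le\exp(-aKr/2)\prod_{e\in T}\exp(-aD_e).
\]
Now sum over $T$ and average over the independent domains. The upper mass bound gives $\EE\exp(-aD_1)\le A\,d!\,a^{-d}$. The total failure probability is therefore at most
\[
\exp(-aKr/2)\{1+\EE\exp(-aD_1)\}^E\le\exp\bigl(-aKr/2+A\,d!\,Ea^{-d}\bigr).
\]
Since $r\ge C_\eta n^{-1/2}$, a large $C_\eta$ ensures $a\ge\sqrt n$ and $ar\ge4A\,d!$. Then $Ea^{-d}\le En^{-d/2}\le K$, and the bound is at most $\exp(-aKr/4)$. \qed

\subsection{Proof of Lemma~\ref{lem:group}}

(a) For any $R>0$, the shell $\{\nu\in\M:R<\W(\nu,\nu_0)\le2R\}$ is covered by at most $N_1=N_1(A,s,d)$ balls of radius $R/4$ centered in the shell. Let $T$ consist of the members of $G$ lying in the shell and in one given ball. If $T$ is nonempty, convexity of the norm gives $\|\nu_T-\nu_0\|\ge3R/4$. Hence
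\begin{align*}
\tfrac34R|T|
&\le\Bigl\|\sum_{e\in T}(\nu_e-\hn_e)\Bigr\|+\Bigl\|\sum_{e\in T}(\hn_e-\hn_G)\Bigr\|+|T|\,\|\hn_G-\nu_0\|\\
&\le\eta(Kr+2R|T|)+Kr+69Kr .
\end{align*}
As $\eta\le1/8$, we get $|T|\le142Kr/R$. Sum over the balls and over $R=2^i\Lambda r$, $i\ge0$. At most $284N_1K/\Lambda$ members have $D_e>\Lambda r$, so $\Lambda=1136N_1$ suffices.

(b) Let $G^\circ=\{e\in G:D_e\le\Lambda r\}$. Part (a), the spread bound and \eqref{eq:noise} give
\[
\|\hn_G-\hn_{G^\circ}\|\le\tfrac43r,\qquad
\|\hn_{G^\circ}-\nu_{G^\circ}\|\le\tfrac43\eta(1+\Lambda)r=\tfrac13r .
\]
The measure $\nu_{G^\circ}$ lies in the convex hull of $\M\cap B(\nu_0,\Lambda r)$. This hull has an $r/3$-net of bounded size $N_*$. To obtain one, take an $r/6$-net of the ball and mix its points with weights from an $\ell_1$-net of the simplex of radius $1/(6\Lambda)$. Every fingerprint in question is within $2r$ of a net point, and two fingerprints more than $4r$ apart cannot share one. \qed

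\subsection{Proof of Lemma~\ref{lem:weak}}

The inner product equals $(p-p')\{X>X'\}-(p-p')\{X<X'\}$. Proposition~4 of \citet{ghp} shows that each of these two terms is sub-Gaussian with variance proxy at most $C\sum_x(p(x)+p'(x))/N$, and that their difference has mean at least
\[
c\sum_x\min\Bigl\{|p(x)-p'(x)|,\ \frac{N(p(x)-p'(x))^2}{\sqrt{1+N(p(x)\wedge p'(x))}}\Bigr\}.
\]
If the points where the first entry is smaller carry half of $\delta$, this sum is at least $\delta/2$. Otherwise Cauchy--Schwarz bounds it below by
\[
\frac{N\delta^2}{4\sqrt{S(S+N)}}\ge c\min\{\delta^2N/S,\ \delta^2\sqrt{N/S}\}.
\]
Now $\delta\le2$, and $\delta^2\sqrt{N/S}$ is the geometric mean of $\delta$ and $N\delta^3/S$. So the mean is at least $c\min\{\delta,N\delta^3/S\}$. The sub-Gaussian tail bound finishes the proof. \qed

\subsection{Proof of Lemma~\ref{lem:sheets}}

For a constant $c_0=c_0(s,d)>0$,
\begin{equation}\label{eq:add}
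\W(\nu(\theta,\lambda),\nu(\theta',\lambda'))=c_0\|\theta-\theta'\|_1+\tfrac12\W(\lambda,\lambda').
\end{equation}
Transport within each cube gives the upper bound. For the lower bound, normalize an optimal potential on each cube to have minimum zero. These potentials together form a $1$-Lipschitz function, because the cubes are farther apart than their diameter.

By \eqref{eq:add}, all distances are at least $c\Delta(\theta,\theta')$, and distances within a sheet are at most $C\Delta(\theta,\theta')$. These constants depend only on $s,d$, which gives both mass bounds with some $A_0(s,d)$. The distance to a given point is an atomless variable plus a finitely valued one, so it has no atoms.

Choose a segment in the relative interior of $\mathcal B$, with center $\beta_\circ$ and direction $v$, $\|v\|_F=1$. For small $c$, the map $\beta_\circ+c\psi v$ stays in the segment and is $L_\beta$-Lipschitz. It extends to all style laws by scalar Lipschitz extension and truncation. Draw $Z_c$ independently of style from a law satisfying Assumption~\ref{as:glm}. The Hessian of the risk does not depend on the true parameter, so strong convexity holds in every domain. \qed

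\subsection{Proof of Lemma~\ref{lem:cancel}}

\textbf{Derivative bound.} Let $\|g\|_\infty$ be the maximum of $|g|$ on $\mathcal K_j$. The vertices of $\mathcal K_j$ are $v_x=\overline M_j\delta_x-\chi_j$. Markov's inequality states that a polynomial of degree at most $k$ on $[0,1]$ has derivative bounded by $2k^2$ times its supremum norm. On the segment from $y\in\mathcal K_j$ to $v_x$, it gives $|\partial_{v_x-y}g(y)|\le2k^2\|g\|_\infty$.

Any $z\in\mathcal K_j$ equals $\overline M_j^{-1}\sum_xz\{x\}(v_x-y)$, because its total mass is zero. Since $\|z(u)\|_1=2|u|$, we obtain $\|\partial_{z(u)}g\|_\infty\le\kappa\|g\|_\infty$. Using this once and then twice yields
\begin{equation}\label{eq:taylor}
|g(z(u))-g(0)|\le\kappa\|g\|_\infty,\qquad
|g(z(u))-g(0)-\partial_{z(u)}g(0)|\le\tfrac12\kappa^2\|g\|_\infty .
\end{equation}
Note that $\kappa\le1/2$.

\textbf{Duality.} Consider a finite-dimensional space of continuous functions on a compact set, all odd under one involution. Every linear functional on this space of norm at most one, for the supremum norm, is integration against a probability measure. Indeed, the convex hull of the point evaluations is compact and symmetric, and its support function is the supremum norm. By separation it is the whole dual unit ball.

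\textbf{Part (a).} The functions $(z,u')\mapsto u'g(z)$ on $\mathcal K_j\times\{\pm M_j\}$ are odd in $u'$ and have norm $M_j\|g\|_\infty$. By \eqref{eq:taylor}, the functional
\[
\kappa^{-2}u\{g(0)-(1-\kappa^2)g(z(u))\}
\]
has absolute value at most $\kappa^{-2}|u|(\kappa+\kappa^2)\|g\|_\infty\le M_j\|g\|_\infty$. Take its representing probability measure as the law of the jump.

\textbf{Part (b).} Use the polynomials $\widetilde g(z)=g(z^+)-g(z^-)$. They are odd under exchange of $a$ and $b$, and they vanish at $0$. By \eqref{eq:taylor}, the functional
\[
\kappa^{-2}\{\partial_{z(u)}\widetilde g(0)-(1-\kappa^2)\widetilde g(z(u))\}
\]
has absolute value at most $(\frac12+\kappa)\|\widetilde g\|_\infty\le\|\widetilde g\|_\infty$. Its representing measure gives a jump law with $\EE\widetilde g(\zeta)=\partial_{z(u)}\widetilde g(0)$. The claim follows because $z(u)^+-z(u)^-=u(\delta_a-\delta_b)$. \qed

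\subsection{Proof of Theorem~\ref{thm:upper}}

\textbf{Good levels.} Fix $\eta$ as in Lemma~\ref{lem:group}. Call level $j$ \emph{good} if:
\begin{enumerate}
\item[(i)] inequality \eqref{eq:noise} holds with $r=r_j$;
\item[(ii)] at least $K$ sources have $D_e\le r_j/8$;
\item[(iii)] $|\int f_{H,H'}\,d(\hn_0-\nu_0)|\le r_j/2$ for all $H,H'\in\mathcal N_j$ with fingerprints within $69r_j$ of $\nu_0$.
\end{enumerate}
Suppose $r_j\ge C\epsilon$. By Lemma~\ref{lem:noise}, (i) fails with probability at most $\exp(-cnr_j^2)$. The count in (ii) is binomial with mean at least $cEr_j^d\ge2K$, so (ii) fails with probability at most $\exp(-cEr_j^d)$. Given source data satisfying (i), condition (iii) concerns at most $N_*^2$ fixed functions, by Lemma~\ref{lem:group}(b). Hoeffding's inequality bounds its failure probability by $C\exp(-cn_0r_j^2)$. Summing over levels,
\begin{equation}\label{eq:good}
\Pr(\text{some level }i\le j\text{ is not good})\le C\exp(-cr_j/\epsilon).
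\end{equation}

\textbf{The descent.} We show by induction that, if levels $1,\dots,j$ are good, then $G_j$ is defined and $\|\hn_{G_j}-\nu_0\|\le16r_j$. This is trivial for $j=0$.

Let $G^*$ consist of $K$ sources from (ii). By (i), every $T\subset G^*$ satisfies
\[
\Bigl\|\sum_{e\in T}(\hn_e-\nu_0)\Bigr\|\le\tfrac18Kr_j+\tfrac98\eta Kr_j\le\tfrac12Kr_j .
\]
Thus $\|\hn_{G^*}-\nu_0\|\le r_j/2$ and $\sigma(G^*)\le r_j$. By maximality of $\mathcal N_j$, some $H\in\mathcal N_j$ has $\|\hn_H-\nu_0\|\le5r_j$.

The induction hypothesis gives $\|\hn_{G_{j-1}}-\nu_0\|\le32r_j$. So $H\in\mathcal L_j$, and every fingerprint in $\mathcal L_j$ is within $69r_j$ of $\nu_0$. By (iii), the criterion in line~4 is at most $11r_j/2$ at $H$, and hence also at $G_j$. Testing with $f_{G_j,H}$ gives $\|\hn_{G_j}-\hn_H\|\le11r_j$, which completes the induction.

All later steps together move the fingerprint by at most $\sum_{i>j}37r_i=37r_j$, whether or not their levels are good. Hence $\|\hn_{\widehat G}-\nu_0\|\le53r_j$ and $\sigma(\widehat G)\le r_j$.

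Let $G^\circ$ consist of the $\lceil3K/4\rceil$ members of $\widehat G$ with smallest $D_e$, and put $D^\circ=\max_{e\in G^\circ}D_e$. Lemma~\ref{lem:group}(a) gives $D^\circ\le\Lambda r_j$ whenever levels $1,\dots,j$ are good. The radii reach $\sqrt s/n\le C\epsilon$, so integrating \eqref{eq:good} yields $\EE(D^\circ)^2\le C\epsilon^2$.

\textbf{Aggregation.} Put $t=\|\hb^{(0)}-\beta_*^{(0)}\|_F$. Optimality of the geometric median and the triangle inequality give
\begin{align*}
0&\ge\sum_{e\in\widehat G}\bigl(\|\hb^{(e)}-\hb^{(0)}\|_F-\|\hb^{(e)}-\beta_*^{(0)}\|_F\bigr)\\
&\ge(2|G^\circ|-K)\,t-2\sum_{e\in G^\circ}\|\hb^{(e)}-\beta_*^{(0)}\|_F .
\end{align*}
Therefore
\[
t\le4L_\beta D^\circ+\frac4K\sum_{e\in\widehat G}\|\hb^{(e)}-\beta_*^{(e)}\|_F .
\]
Given the domain distributions, $\widehat G$ is independent of the first batches. Jensen's inequality and Lemma~\ref{lem:glm} give $\EE t^2\le C(\epsilon^2+1/n)\le C\epsilon^2$.

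For $s\ge3$, let $\delta=n^{-1/2}\vee(nE)^{-1/(s+d)}$ and $K=\lceil E\delta^d\rceil$. Then $(K/E)^{1/d}\le\delta+E^{-1/d}$ and $\gamma(Kn)\le(nE\delta^d)^{-1/s}\le\delta$, which proves \eqref{eq:new}. For $s\le2$, use $\gamma(Kn)\le C\gamma(n)$. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}

\textbf{The first two terms.} Apply Lemma~\ref{lem:sheets} with a constant $\lambda$. It suffices to treat a random target, since a supremum is at least an average.

First take $\psi=\theta_1$. Reveal all digits of the target except the $i$th digit of $\theta_1$. The two possible laws of the target sample have Kullback--Leibler divergence at most $Cn_016^{-i}$, and their parameters differ by $c4^{-i}$. Choose $4^{-i}$ of the order of a small multiple of $n_0^{-1/2}$. Pinsker's inequality gives the bound $cn_0^{-1/2}$.

Next let $i$ be least with $4^{id}\ge2E$. Take $\psi=\pm4^{-i}$, with independent fair signs on the $\Delta$-balls of radius $4^{-i}$. With probability at least $1/2$ the target's ball contains no source, and its sign is then independent of the data. This gives $cE^{-1/d}$.

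For the last term, we construct two sheets at distance of order $h$ such that the data do not reveal the sheet of the target.

\textbf{Scales.} Let $k=\lceil C_0\log(nE)\rceil$, with $C_0=C_0(s,d)$ large. Put $\rho=k^{21}$ and $M_j=\rho^{2j}$. Let $h$ be the largest dyadic number with $nEh^{s+d}\le k^{-87}$, and put $S=h^{-s}$. Since $s+d\ge5$, it suffices to prove a lower bound $ch$. We may assume $Eh^d\ge1$, because otherwise the bound $cE^{-1/d}$ suffices.

Let $J\ge1$ be least with $E(h\rho^{-J})^d\le1/100$. Then $J+1\le k$. Minimality and $d\ge2$ give $\rho^{2(J-1)}\le100Eh^d$, so
\begin{equation}\label{eq:size}
nM_{J+1}\le100\rho^4nEh^d\le100S/k^3 .
\end{equation}
Fix the target coordinate $\theta^0\in\Theta$, and divide $\Theta$ into shells by the value of $\Delta=\Delta(\theta,\theta^0)$. Shell $0$ is $\{\Delta>h\}$. For $1\le j\le J$, shell $j$ is $\{h\rho^{-j}<\Delta\le h\rho^{1-j}\}$. Shell $J+1$ is the remainder, which contains $\theta^0$.

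\textbf{Construction.} Divide $U_0$ into $S$ congruent cubes, called cells. For $1\le j\le J+1$, also divide it into congruent dyadic cubes, called $j$-blocks, of $B_j\in[k^2M_j,2^sk^2M_j)$ cells each. This is possible by \eqref{eq:size}. The blocks are nested, and since $s\ge3$, a $j$-block has diameter
\[
\operatorname{diam}_j\le ChB_j^{1/s}\le ChkM_j^{1/3}.
\]
Place three points $a,b,o_0$ in every cell and one point $o_j$ in every $j$-block. Choose all points distinct, with the points of types $a$ and $b$ mutually $ch$-separated. Let $\lambda_\circ$ put mass $1$ at each $o_0$ and mass $(k+1)M_j$ at each $o_j$, $j\ge1$. Its total mass $|\lambda_\circ|$ lies in $[S,3S]$. Each cell now has its own simplices $\mathcal K_j$, formed with the points $o_j$ of the blocks that contain it.

Run the following chain independently in each cell. Let $u_0=\pm1$ be a fair sign, and set $\zeta_0=z(1)$. At step $j=1,\dots,J$, draw $(\zeta_j,u_j)$ from Lemma~\ref{lem:cancel}(a) with $u=u_{j-1}$. At step $J+1$, draw $\zeta_{J+1}$ from Lemma~\ref{lem:cancel}(b) with $u=u_J$. For $\theta$ in shell $j$, set
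\[
\lambda_\theta^\pm=\lambda_j^\pm=\Bigl(\lambda_\circ+\sum_{\text{cells}}\zeta_j^\pm\Bigr)\Big/|\lambda_\circ| .
\]
We have $\EE u_j^2\le(1+16k^4)\EE u_{j-1}^2\le k^{5j}$. A given cell therefore jumps at step $j$ with probability
\begin{equation}\label{eq:jump}
p_j=16k^4\EE u_{j-1}^2/M_j^2\le k^{5j}/M_j^2 .
\end{equation}

\textbf{Nonnegativity.} Call a cell \emph{$j$-active} if it jumps at some step $i\ge j$. Only $j$-active cells remove mass from $o_j$, and each removes at most $M_j$. By \eqref{eq:jump}, the expected number of $j$-active cells in a $j$-block is at most $2B_jk^{5j}/M_j^2\le1$.

A sum of independent indicators with mean at most one exceeds $k$ with probability at most $1/k!$. Thus, except with probability $Sk/k!$, every $j$-block has at most $k$ cells that are $j$-active. All $\lambda_j^\pm$ are then probability measures. Since $S\le2^snEk^{87}$, a large $C_0$ ensures
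\begin{equation}\label{eq:fact}
S(Sk+1)/k!\le0.01 .
\end{equation}

\textbf{Lipschitz continuity.} Two elements of $\mathcal K_j$ differ in the norm $\|\cdot\|$ by at most $2M_j\operatorname{diam}_j$. Let $t_j$ be this quantity times the fraction of cells that jump at step $j$. By \eqref{eq:jump},
\[
\rho^j\,\EE t_j\le Chk^{5j+1}\rho^jM_j^{-2/3}\le Chk^{-j}.
\]
Markov's inequality shows that, with probability at least $0.99$, $t_j\le h\rho^{-j}$ for all $j$.

For $1\le j\le J$, we have $\zeta_j=z(u_j)$ unless the cell jumps at step $j$, and both lie in $\mathcal K_j$. Likewise $\zeta_{j+1}=z(u_j)$ unless it jumps at step $j+1$, and both lie in $\mathcal K_{j+1}$. On either sheet $\omega$, it follows that $\W(\lambda_j^\omega,\lambda_{j+1}^\omega)\le t_j+t_{j+1}$. Similarly $\W(\lambda_0^\omega,\lambda_1^\omega)\le Ch+t_1$.

Hence $\W(\lambda_i^\omega,\lambda_j^\omega)\le Ch\rho^{-i}$ for $i<j$. Points of shells $i$ and $j$ are at $\Delta$-distance more than $h\rho^{-i}$, by the ultrametric property. This is the Lipschitz condition of Lemma~\ref{lem:sheets}.

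\textbf{Separation of the sheets.} By \eqref{eq:jump}, with probability at least $0.99$ at least half of the cells never jump. Then $\lambda_j^+-\lambda_j^-$ has total variation at least $c$. It is supported on a $ch$-separated set, so $\W(\lambda_j^+,\lambda_j^-)\ge ch$. By \eqref{eq:add}, points with coordinates $\theta,\theta'$ on opposite sheets are at distance at least
\[
\max\{c\Delta(\theta,\theta'),\ ch-C\Delta(\theta,\theta')\}\ge c'h .
\]
We may therefore take $\psi=\omega h$ on sheet $\omega$. Altogether, the chains define an admissible model with probability at least $0.97$.

\textbf{Indistinguishability.} Let $E_j$ be the number of sources in shell $j$. Then $\EE E_{J+1}\le1/100$, and $\EE E_j\le Eh^d\rho^{2-2j}$ for $1\le j\le J$. So $\sum_{j=1}^JnE_jM_j$ has mean at most $J\rho^2nEh^d\le S/k^{44}$. By \eqref{eq:size} and $n_0\le n$, with probability at least $0.98$,
\begin{equation}\label{eq:design}
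E_{J+1}=0,\qquad \sum_{j=1}^JnE_jM_j+n_0M_{J+1}\le S .
\end{equation}
Condition on source coordinates and sheets satisfying \eqref{eq:design}. They are independent of the chains. Causal features and source labels now carry no information about the chains or the target sheet, so we consider style data only.

Number the cells. For $0\le l\le S$, let $\mathbb P_l$ be the law of the data, averaged over the chains, when the target uses $\zeta_{J+1}^-$ in the first $l$ cells and $\zeta_{J+1}^+$ in the others. If some $j$-block has more than $k+1$ cells that are $j$-active, replace the data by a fixed dummy value. The laws $\mathbb P_0$ and $\mathbb P_S$ correspond to the two target sheets.

To compare $\mathbb P_{l-1}$ with $\mathbb P_l$, condition on all chains except that of cell $l$. Except with probability $Sk/k!$, they contribute at most $k$ cells that are $j$-active to each $j$-block. Assume this, and let $\zeta_j,u_j,\chi_j$ refer to cell $l$. The other cells then leave at least mass $M_i$ at each point $o_i$ of cell $l$. So a style law in shell $j\ge1$ can be written as
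\[
\frac{\overline M_j}{2|\lambda_\circ|}\cdot\frac{\zeta_j^\pm+\chi_j}{\overline M_j}
\;+\;\text{a nonnegative measure not depending on the chain of cell $l$}.
\]
The second measure is the same under $\mathbb P_{l-1}$ and $\mathbb P_l$. Shell $0$ does not depend on the chains at all.

Mark each observation drawn from the first component. The marks are independent of each other and of the chain, and an observation in shell $j$ is marked with probability at most $M_j/S$. By \eqref{eq:design}, more than $k$ observations are marked with probability at most $1/k!$.

Fix a pattern of at most $k$ marks. The unmarked observations are independent of the chain and have the same law in both cases. Given the chain, any specified values of the marked observations have probability
\[
g(\zeta_{J+1}^\pm)\prod_{j=1}^Jg_j(\zeta_j),
\]
with sign $+$ under $\mathbb P_{l-1}$ and $-$ under $\mathbb P_l$. Here $g$ and the $g_j$ are polynomials of degree at most $k$, being products of one affine factor per marked observation. Apply Lemma~\ref{lem:cancel}(b), and then Lemma~\ref{lem:cancel}(a) for $j=J,\dots,1$:
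\begin{align*}
\EE\Bigl[\{g(\zeta_{J+1}^+)-g(\zeta_{J+1}^-)\}\prod_{j=1}^Jg_j(\zeta_j)\Bigr]
&=\partial_{\delta_a-\delta_b}g(0)\;\EE\Bigl[u_J\prod_{j=1}^Jg_j(\zeta_j)\Bigr]\\
&=\partial_{\delta_a-\delta_b}g(0)\;\EE[u_0]\prod_{j=1}^Jg_j(0)=0 .
\end{align*}
Thus $\mathrm{TV}(\mathbb P_{l-1},\mathbb P_l)\le(Sk+1)/k!$. By \eqref{eq:fact}, $\mathrm{TV}(\mathbb P_0,\mathbb P_S)\le0.01$.

\textbf{Conclusion.} Choose the target sheet by a fair coin. Any estimator yields a guess of the sheet, namely the nearer of the two possible parameters. This guess is wrong with probability at least $0.98\cdot0.495>0.48$. So with probability at least $0.45$ the model is admissible and the estimation error is at least $ch$. Some admissible model and target therefore have expected error at least $0.45\,ch$. \qed

\subsection{Proof of Theorem~\ref{thm:random}}

Since $\mathcal B$ is bounded, we may assume that $\ell^2(m^{-1/2}+E^{-1/d})$ is below a small constant. In particular $n,E\ge C\ell$. Put $r=C_2(\ell/E)^{1/d}$, with $C_2$ large.

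\textbf{Three events.} Each of the following holds with probability at least $1-C(nE)^{-2}$.

(i) There is an injection $\pi^*:\mathcal Q\to\mathcal P$ with $\W(\nu_e,\nu_{\pi^*(e)})\le r$ for all queries.

To see this, take the Voronoi cells of a maximal $r/2$-separated subset of $\M$. Each has diameter at most $r$ and mass $p\ge cr^d$, and there are at most $E$ cells. The expected number of queries in a cell is at most $Ep/4$, and that of references is at least $3Ep/4$. By Chernoff's inequality, references outnumber queries there except with probability $2\exp(-cEp)$.

(ii) For every resolution $h$ in the score, every size $j\ge1$, and all $T\subset\mathcal Q$ and $T',G,G'\subset\mathcal P$ of size $j$,
\[
\bigl|\langle\phi^h_{G,G'},(\check\nu_T-\check\nu_{T'})^h-(\nu_T-\nu_{T'})^h\rangle\bigr|\le\tau .
\]
Given the domains and the classifiers $\phi^h_{G,G'}$, Hoeffding's inequality bounds each failure probability by $2\exp(-jm\tau^2/4)=2(nE)^{-9j}$. There are at most $C\ell E^{4j}$ choices for each $j$.

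(iii) For every such $h$ and all disjoint $G,G'\subset\mathcal P$ of equal size $j\ge1$, with $\delta=\|\nu_G^h-\nu_{G'}^h\|_1$,
\[
\langle\phi^h_{G,G'},\nu_G^h-\nu_{G'}^h\rangle\ge c\min\{\delta,jnh^s\delta^3\}-C\tau .
\]
Some Poisson sample size is truncated with probability at most $E\exp(-cn)$. Without truncation, the counts $X_G^h(x)$ are independent Poisson variables with means $(jn'/2)\nu_G^h(x)$, and likewise for $G'$. Apply Lemma~\ref{lem:weak} with $t=6j\ell$ and take a union bound.

\textbf{Few distant matches.} Work on these three events. By (i), (ii) and Lemma~\ref{lem:multi}, $V(\widehat\pi)\le V(\pi^*)\le Cr$.

Let $R\ge R_0:=C_3\ell(r+\tau)$, with $C_3$ large, and suppose $R\le\sqrt s$. Partition $\M$ into at most $CR^{-d}$ parts of diameter at most $R/8$. Let $T$ be the set of queries $e$ such that $\nu_e$ lies in one given part, $\nu_{\widehat\pi(e)}$ lies in another given part, and
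\begin{equation}\label{eq:band}
R<\W(\nu_e,\nu_{\widehat\pi(e)})\le2R .
\end{equation}
Take the parts to be Voronoi cells of a maximal $R/16$-separated set. By the packing bound, each part is then within $2R$ of at most $C$ others. So at most $CR^{-d}$ ordered pairs of parts have $T\ne\emptyset$.

Suppose $j=|T|\ge1$, and put $G=\pi^*(T)$ and $G'=\widehat\pi(T)$. Fix $e\in T$. All members of $G$ are within $R/4$ of $\nu_e$, and all members of $G'$ are within $R/8$ of $\nu_{\widehat\pi(e)}$. Hence $G$ and $G'$ are disjoint and $\|\nu_G-\nu_{G'}\|\ge R/2$.

By Lemma~\ref{lem:multi}, some resolution $h$ in the score has $h\delta\ge y:=cR/\ell$. Since $\delta\le2$, we have $h\ge y/2$. As $s\ge3$, this gives $h^s\delta^3\ge cy^s$. On the other hand, (i), (ii) and the bound on $V(\widehat\pi)$ give
\[
\langle\phi^h_{G,G'},\nu_G^h-\nu_{G'}^h\rangle\le\|\nu_G^h-\nu_T^h\|_1+2\tau+V(\widehat\pi)/h\le Cr/h+2\tau .
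\]
Comparison with (iii) yields
\[
\min\{y/h,\ jny^s\}\le C(r/h+\tau).
\]
For large $C_3$, the first entry exceeds the right side, because $h\le1$. Therefore
\[
j\le C\,\frac{r/y+\tau}{ny^s}.
\]

Put $R_1=\ell\{(nE^{1+1/d})^{-1/(s+d+1)}+(nE\sqrt m)^{-1/(s+d)}\}$. Sum over pairs of parts and divide by $q\ge E/8$. For $R\ge R_0\vee R_1$, the fraction of queries satisfying \eqref{eq:band} is at most
\[
\frac{C\ell^{s+2}}{nE^{1+1/d}R^{s+d+1}}+\frac{C\ell^{s+1}}{nE\sqrt m\,R^{s+d}}\le C(R_1/R)^4,
\]
where we used $d\ge1$ and $s+d\ge4$. Summing over $R=2^i(R_0\vee R_1)$, $i\ge0$, gives
\[
\frac1q\sum_{e\in\mathcal Q}\W(\nu_e,\nu_{\widehat\pi(e)})^2\le C(R_0\vee R_1)^2 .
\]

\textbf{Exchangeability.} The pairs $(\nu_e,\check\nu_e)$, $e\in\mathcal Q$, are i.i.d.\ and independent of the references. The rule defining $\widehat\pi$ treats them symmetrically, including its tie-breaking. So $\EE\W(\nu_0,\nu_{\widehat\pi(0)})^2$ equals the expectation of the last average. The exceptional events add at most $C(nE)^{-2}$.

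Given the domain distributions, $\widehat\pi$ is independent of the first batches. Lemma~\ref{lem:glm} and the Lipschitz property of $\Psi^*$ now give
\[
\EE\|\widetilde\beta^{(0)}-\beta_*^{(0)}\|_F^2\le C(R_0^2+R_1^2+1/n).
\]
Since $R_0\le C\ell^2(E^{-1/d}+m^{-1/2})$, the theorem follows. \qed

\subsection{Proof of Corollary~\ref{cor}}

The gradient of $\mathcal R_0$ vanishes at $\beta_*^{(0)}$, and its Hessian has operator norm at most $R_c^2/2$. For $\beta\in\mathcal B$, Taylor's formula and strong convexity give
\[
\frac\mu2\|\beta-\beta_*^{(0)}\|_F^2\le\mathcal R_0(\beta)-\mathcal R_0(\beta_*^{(0)})\le\frac{R_c^2}4\|\beta-\beta_*^{(0)}\|_F^2 .
\]
Both estimators take values in $\mathcal B$. Take expectations, and use Jensen's inequality for the lower bounds. \qed

\end{document}
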